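# The optimal local order of feasible Nesterov–Todd and HKM methods without memory for semidefinite linear complementarity problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** Preiß and Stoer (2003) obtained the local order of convergence $p+1-0$ from one factorization of the Alizadeh–Haeberly–Overton operator and $p$ solves per iteration. We show that about half of this order is lost with the Nesterov–Todd or the HKM operator. We consider deterministic feasible methods that stay in a wide neighborhood and access the data only through such solves, with arbitrary right hand sides. For methods without memory, the best order valid uniformly on a compact class of strongly monotone, strictly complementary problems of sufficiently large dimension is exactly $\sqrt{1+\lfloor (p+1)^2/4\rfloor}$. This order is attained locally on every monotone problem with a nondegenerate, strictly complementary solution. In the neighborhood used by Preiß and Stoer, and in large dimension, even unlimited memory does not raise the uniform order to $(p+3)/2$.

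**Keywords:** semidefinite linear complementarity problems, high-order interior-point methods, scaled search directions, optimal order of convergence.

## 1. Introduction

This paper is about the local rate at which interior-point methods can solve the semidefinite linear complementarity problem

$$(SDLCP)\qquad P(X)+Q(Y)=q,\qquad XY=0,\qquad X,Y\succeq0 .$$

The unknown $Z=(X,Y)$ is a pair from the space $\mathcal S^n$ of real symmetric matrices. The maps $P,Q$ are linear, with values in a space of the same dimension as $\mathcal S^n$. Matrices and pairs carry the Frobenius scalar product and norm. We write $\mathcal L$ for the null space of $[P,Q]$. The problem is *monotone* if $\langle U,V\rangle\ge0$ for all $(U,V)\in\mathcal L$. A pair with $X,Y\succeq 0$ is *feasible* if it satisfies the linear equation, and *complementary* if $XY=0$.

**Assumption 1.1**

(a) $[P,Q]$ is onto and $(SDLCP)$ is monotone.

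(b) There is a solution $Z^\star$ with $X^\star+Y^\star\succ0$.

(c) $Z^\star$ is nondegenerate: $X^\star V+UY^\star\neq0$ for all nonzero $(U,V)\in\mathcal L$.

Put $\mu(Z):=\langle X,Y\rangle/n$ and $\theta(Z):=\|XY\|$. For a fixed $0<\gamma<1$ we use the two wide neighborhoods

$$\mathcal N_{-\infty}(\gamma):=\{Z\mid X,Y\succ0,\ XY+YX\succeq2\gamma\mu I\}\ \subset\ \mathcal W(\gamma):=\{Z\mid X,Y\succ0,\ \lambda_{\min}(XY)\ge\gamma\mu\}.$$

For $X,Y\succeq0$ one has

$$\sqrt n\,\mu\le\theta\le(n\mu\|X\|\|Y\|)^{1/2},\qquad\text{and}\qquad \theta\le\sqrt2\,n\mu\ \text{ on }\mathcal N_{-\infty}(\gamma). \tag{1}$$

The last bound follows from $2\theta^2\le\|XY+YX\|^2\le(2n\mu)^2$.

At a feasible $Z$ with $X,Y\succ0$, search directions $d=(U,V)$ are computed from systems

$$P(U)+Q(V)=0,\qquad E_Z(U,V)=R. \tag{2}$$

Up to an invertible transformation of $R$, the three standard operators are

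$$\begin{aligned}
\text{AHO:}\quad &E_Z(U,V)=UY+YU+XV+VX,\\
\text{NT:}\quad &E_Z(U,V)=U+WVW,\qquad W\succ0,\ WYW=X,\\
\text{HKM:}\quad &E_Z(U,V)=U+\tfrac12(XVY^{-1}+Y^{-1}VX).
\end{aligned}$$

The first is due to Alizadeh, Haeberly and Overton (1998) and the second to Nesterov and Todd (1998). The third is due to Helmberg et al. (1996), Kojima, Shindoh and Hara (1997) and Monteiro (1997). We call the last two *scaled*. For them $\langle U,V\rangle<0$ on $\ker E_Z\setminus\{0\}$, so (2) is uniquely solvable for every monotone problem.

Preiß and Stoer (2003) solve $p$ systems with one AHO operator in each iteration. Under (a) and (b), their iterates stay in $\mathcal N_{-\infty}(\gamma)$ and satisfy $\mu_{k+1}\le C_k\mu_k^{p+1}$ locally, with $C_k=O(2^k)$. They remain feasible if the starting point is. We ask how much of this result can be kept with a scaled operator.

**Definition 1.1** A *scaled $p$-solve method* is a deterministic procedure of the following form. In iteration $k$ it selects the NT or the HKM operator at the feasible iterate $Z_k$ and solves (2) for $p\ge1$ right hand sides. It obtains $Z_{k+1}$ by adding to $Z_k$ a linear combination of the directions computed so far. All choices may be arbitrary functions of $Z_0$ and the earlier directions, but the method has no other access to $P,Q,q$. It is *without memory* if iteration $k$ uses only $k$, $Z_k$ and the directions of that iteration.

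Our bounds already hold on a class of very well behaved problems. Let $w(Z):=X+Y$ and $\zeta(Z):=X-Y$, and consider linear equations

$$\zeta(Z)-Aw(Z)=q,\qquad A:\mathcal S^n\to\mathcal S^n\ \text{ linear, with operator norm }\|A\|\le\tfrac12 . \tag{3}$$

These problems are strongly monotone: for $d=(U,V)\in\mathcal L$,

$$4\langle U,V\rangle=\|w(d)\|^2-\|\zeta(d)\|^2\ge\tfrac34\|d\|^2 .$$

Complementarity means $w=|\zeta|$, and the matrix absolute value is nonexpansive. So there is exactly one solution, given by the fixed point of $\zeta\mapsto q+A|\zeta|$.

For $n=2s$, let $\mathcal P_n$ be the compact class of problems (3) with $\|X^\star-Y^\star-\operatorname{diag}(I_s,-I_s)\|\le\frac14$. They satisfy Assumption 1.1. For (c), note that $X^\star V+UY^\star=0$ implies $\langle U,V\rangle\le0$, as one sees in a common eigenbasis of $X^\star$ and $Y^\star$.

**Definition 1.2** A method without memory has *order $\kappa$* on $\mathcal P_n$ if there are sets $\mathcal D_k\subset\mathcal W(\gamma)$ and numbers $C_k,\varepsilon_k>0$, $k\ge0$, with the following properties. The set $\mathcal D_0$ contains all pairs $X,Y\succ0$ with $XY=\mu I$. For every problem in $\mathcal P_n$, iteration $k$ maps every feasible $Z\in\mathcal D_k$ with $\|Z-Z^\star\|\le\varepsilon_k$ to a point $Z_+\in\mathcal D_{k+1}$ with

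$$\|Z_+-Z^\star\|\le C_k\|Z-Z^\star\|^\kappa. \tag{4}$$

The sets $\mathcal D_k$ may be as narrow as one likes. Inside $\mathcal N_{-\infty}(\gamma)$ the error is comparable to $\mu$, so (4) is an estimate of the kind proved by Preiß and Stoer.

The high-order methods of Shida (1999) and of Mohammad-Nezhad, Sampourmahani and Terlaky (2026) also rest on the AHO operator. With scaled operators, superlinear convergence has been obtained by centering the iterates more and more accurately; see Kojima, Shida and Shindoh (1998). Luo, Sturm and Zhang (1998) reach the order $2/(1+2^{-r})$ with one predictor and $r$ corrector steps. Superlinear results for two Newton systems are due to Yamashita and Yabe (2012), Okuno (2020) and, with a common coefficient matrix, Yamakawa and Yamashita (2014). Sim and Zhao (2007) showed that off-central HKM paths need not be analytic at the solution. This obstructs the Taylor expansion of those paths, but it does not exclude other right hand sides. We know of no earlier bound that covers all of them.

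We will show that, for large even $n$, the optimal order of scaled $p$-solve methods without memory on $\mathcal P_n$ is

$$\kappa_p:=\sqrt{1+g_p},\qquad g_p:=\max_{1\le j\le p}j(p+1-j)=\Big\lfloor\frac{(p+1)^2}4\Big\rfloor$$

(Theorems 3.1 and 4.1). For $p=1,\dots,5$ this is $\sqrt2,\sqrt3,\sqrt5,\sqrt7,\sqrt{10}$, against $2,3,4,5,6$ for AHO. No order above $1$ is possible if the method must work from every point of $\mathcal N_{-\infty}(\gamma)$ near the solution. Theorem 3.2 treats methods with memory whose iterates stay in $\mathcal N_{-\infty}(\gamma)$. The hard problems are built while the method runs, by the resisting oracle technique of Nemirovsky and Yudin (1983).

## 2. The scaled operators

The symbols $O$, $\lesssim$, $\asymp$ hide positive constants depending only on $n,p,\gamma$. In Section 3 they may also depend on a fixed number $K$ of iterations. For problems outside $\mathcal P_n$ they may depend on the problem. "Small" means below such a constant. For positive definite matrices, $\asymp$ refers to the order $\succeq$.

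If $Z-Z^\star=(U,V)\in\mathcal L$, then $XY=X^\star V+UY^\star+UV$. By Assumption 1.1,

$$\theta(Z)\asymp\|Z-Z^\star\| \tag{5}$$

for such $Z$ near $Z^\star$. On $\mathcal P_n$, a feasible $Z$ satisfies $\frac3{16}\|Z-Z^\star\|^2\le\langle U,V\rangle\le n\mu$. So there (5) holds for all feasible $Z$ with small $\theta$.

We partition matrices into blocks of sizes $s:=\operatorname{rank}X^\star$ and $n-s$. Recall from (1) that $\theta^2\lesssim\mu\lesssim\theta$.

**Lemma 2.1** *Let $Z\in\mathcal W(\gamma)$ be near $Z^\star$, and let $T$ be the kernel of a scaled operator at $Z$. Put $\beta:=\frac12$ for NT and $\beta:=1$ for HKM. In a suitable orthonormal basis, computable from $Z$, the following hold.*

*(a) $X_{11},Y_{22}\asymp I$, $\;X_{22},Y_{11}\asymp\mu I$, and $X_{12},Y_{12}=O(\theta)$.*

*(b) The elements $t=(U,V)$ of $T$ are parametrized by the free blocks $U_{11},V_{12},V_{22}$, whose norm is $\asymp\|t\|$. Moreover $V_{11},U_{22}=O(\theta\|t\|)$ and*

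$$X_{11}V_{12}+U_{12}Y_{22}=\frac1{2\beta}X_{11}(V_{12}-\mathcal KV_{12})+O\Big(\frac{\theta^2}\mu\|t\|\Big), \tag{6}$$

*where $\mathcal KB:=(Y_{11}X_{11})^{-\beta}B(X_{22}Y_{22})^\beta$.*

*(c) If $t\in T$ has $V_{12}=0$ and $V_{22}=0$, then $\|V_{11}\|\asymp\mu\|t\|$.*

The substitution $S=X_{11}^{1/2}BY_{22}^{-1/2}$ is well conditioned. It turns $\mathcal K$ into the bounded, self-adjoint, positive definite operator

$$S\mapsto G_1^{-\beta}SG_2^\beta,\qquad G_1:=X_{11}^{1/2}Y_{11}X_{11}^{1/2},\quad G_2:=Y_{22}^{1/2}X_{22}Y_{22}^{1/2}. \tag{7}$$

This uses only the assertions of (a) on diagonal blocks.

*Proof.* We have $\gamma\mu Y^{-1}\preceq X\preceq n\mu Y^{-1}$. Since $Z$ is near $Z^\star$, the matrix $X$ has $s$ eigenvalues $\asymp1$ and $Y$ has $n-s$ such eigenvalues. The remaining eigenvalues of both are therefore $\asymp\mu$.

For HKM take an eigenbasis of $Y$, with the small eigenvalues first. Then (a) follows from $X\asymp\mu Y^{-1}$ and $(XY)_{12}=X_{12}Y_{22}$. With $\operatorname{sym}M:=(M+M^T)/2$, the equations of $T$ are

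$$\begin{aligned}
-U_{11}&=\operatorname{sym}\big((X_{11}V_{11}+X_{12}V_{21})Y_{11}^{-1}\big),\\
-U_{22}&=\operatorname{sym}\big((X_{21}V_{12}+X_{22}V_{22})Y_{22}^{-1}\big),\\
-2U_{12}&=(X_{11}V_{12}+X_{12}V_{22})Y_{22}^{-1}+Y_{11}^{-1}(V_{11}X_{12}+V_{12}X_{22}).
\end{aligned}$$

The map $V_{11}\mapsto\operatorname{sym}(X_{11}V_{11}Y_{11}^{-1})$ is self-adjoint with eigenvalues $\asymp1/\mu$. So the first equation determines $V_{11}=O(\mu\|U_{11}\|+\theta\|V_{12}\|)$, with $\|V_{11}\|\asymp\mu\|U_{11}\|$ if $V_{12}=0$. Inserting this into the third equation, and using the second, gives (b) and (c).

For NT, the square of $W^{1/2}YW^{1/2}=W^{-1/2}XW^{-1/2}$ is similar to $XY$. Hence $X\asymp\sqrt\mu\,W$ and $Y\asymp\sqrt\mu\,W^{-1}$. In a suitably ordered eigenbasis, $W=\operatorname{diag}(W_1,W_2)$ with $W_1\asymp\mu^{-1/2}I$ and $W_2\asymp\mu^{1/2}I$. This gives (a) for the diagonal blocks.

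From $WYW=X$ we get $X_{11}^{-1}W_1=(Y_{11}X_{11})^{-1/2}$ and $W_2Y_{22}=(X_{22}Y_{22})^{1/2}$. Thus $W_1BW_2Y_{22}=X_{11}\mathcal KB$ for all $B$. Since $X_{12}=W_1Y_{12}W_2$, it follows that $(XY)_{12}=X_{11}(Y_{12}+\mathcal KY_{12})$. By (7), $Y_{12}$ and $X_{12}$ are $O(\theta)$. Finally, the equations of $T$ are $U_{il}=-W_iV_{il}W_l$. They give (b), with no error term in (6), and (c). ∎

By (6), a scaled operator is inaccurate in the off-diagonal block unless $G_1$ and $G_2$ are close to the same multiple of $I$. To measure this we introduce

$$\Phi_1(Z,\nu):=XY,\qquad\Phi_2(Z,\nu):=XYX-\nu X,$$

$$r(Z):=\min_\nu\|\Phi_2(Z,\nu)\|,\qquad\delta(Z):=\theta+r/\theta .$$

The minimizing $\nu$ satisfies $|\nu|\le\theta$. For bounded $Z$ we have $\theta\le\delta\lesssim1$. At a complementary pair $\bar Z$ and $\nu=0$, the derivatives of $\Phi_1,\Phi_2$ with respect to $Z$ are

$$L_1(\bar Z)t=\bar XV+U\bar Y,\qquad L_2(\bar Z)t=\bar XV\bar X=(L_1(\bar Z)t)\bar X .$$

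We denote by $\sigma_s(L|T)$ the $s$-th largest singular value of the restriction of $L$ to $T$.

**Lemma 2.2** *Consider a problem in $\mathcal P_n$ and a feasible $Z\in\mathcal W(\gamma)$ with small $\theta$. Let $T$ be as in Lemma 2.1 and $L_l:=L_l(Z^\star)$. Then*

*(a) $\sigma_s(L_2|T)\gtrsim\mu$;*

*(b) $\sigma_s(L_2|T)\gtrsim\theta$ implies $\sigma_s(L_1|T)\gtrsim\delta$.*

*Proof.* By (5) and Lemma 2.1, both $Z$ and $Z^\star$ are within $O(\theta)$ of the complementary pair

$$Z^\circ:=(\operatorname{diag}(X_{11},0),\operatorname{diag}(0,Y_{22})).$$

So (a) follows from Lemma 2.1(c), which concerns a subspace of dimension $s(s+1)/2\ge s$.

For $\nu=O(\theta)$, expansion around $Z^\circ$ gives

$$XYX-\nu X=\operatorname{diag}\big(X_{11}^{1/2}(G_1-\nu I)X_{11}^{1/2},0\big)+O(\theta^2). \tag{8}$$

Hence $r\lesssim\lambda_1-\lambda_s+\theta^2$, where $\lambda_1\ge\lambda_s$ are the extreme eigenvalues of $G_1$.

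All eigenvalues of $G_1$ and $G_2$ are $\asymp\mu$. For each of the $s$ eigenvalues $\lambda'$ of $G_2$, one of the numbers $1-(\lambda'/\lambda_1)^\beta$ and $1-(\lambda'/\lambda_s)^\beta$ therefore has modulus $\gtrsim(\lambda_1-\lambda_s)/\mu$. These numbers are eigenvalues of $S\mapsto S-G_1^{-\beta}SG_2^\beta$, with orthonormal eigenvectors. Thus (6) and (7) give

$$\sigma_s(L_1|T)\ge(cr-C\theta^2)/\mu$$

with constants $c,C>0$. If $cr\ge2C\theta^2$, this is $\gtrsim r/\theta\gtrsim\delta$. Otherwise $\delta\lesssim\theta\lesssim\sigma_s(L_2|T)\lesssim\sigma_s(L_1|T)$. ∎

## 3. A bound for the order of convergence

Throughout this section $n=2s$. Given a starting point $Z_0$, let $\Pi(A)$ be the problem (3) with $q$ chosen so that $Z_0$ is feasible. Denote its null space by $\mathcal L_A$ and its solution by $Z^\star(A)$. We first record how $A$ can be changed without affecting directions already computed.

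**Lemma 3.1** *Let $\|A\|\le\frac12$ and let $\mathcal V$ be a subspace of $\mathcal L_A$.*

*(a) Let $d\in\mathcal L_A$, $h:=\operatorname{dist}(d,\mathcal V)>0$, and let $t$ be any pair with $\|t\|\le h/4$. Then there is an $A'$ with $\|A'-A\|\le4\|t\|/h$ and $\mathcal V+\mathbb R(d+t)\subset\mathcal L_{A'}$.*

*(b) If $\|A'\|\le\frac12$, $\mathcal V\subset\mathcal L_{A'}$ and $Z\in Z_0+\mathcal V$, then*

$$\|Z^\star(A')-Z^\star(A)\|\le3\|A'-A\|\,\|Z-Z^\star(A)\|.$$

*Proof.* (a) On $\mathcal L_A$ we have $\|\cdot\|\le\|w(\cdot)\|$. Hence the component $u$ of $w(d+t)$ orthogonal to $w(\mathcal V)$ has norm at least $h-\sqrt2\|t\|\ge h/2$. Take

$$A':=A+(\zeta(t)-Aw(t))\langle u,\cdot\rangle/\|u\|^2,$$

and note that $\|\zeta(t)-Aw(t)\|\le2\|t\|$.

(b) The difference $e:=Z^\star(A')-Z^\star(A)$ satisfies

$$\zeta(e)=A'w(e)+(A'-A)w(Z^\star(A)-Z).$$

Both solutions are complementary, so $\|w(e)\|\le\|\zeta(e)\|$. Therefore $\|e\|\le\|\zeta(e)\|\le2\sqrt2\,\|A'-A\|\,\|Z-Z^\star(A)\|$. ∎

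We write $\theta_k,r_k,\delta_k,T_k$ for the quantities belonging to iteration $k$. The solves are numbered consecutively $i=1,2,\dots$, and a subscript $(i)$ refers to the iteration in which solve $i$ occurs.

The next lemma is the main step. It shows that a solve improves $\theta$ at best by the factor $\delta$. It may improve $r$ by the better factor $\theta$, but only after the method has stopped improving $\theta$.

**Lemma 3.2** *Let $s>\binom{Kp+4}3$, $\|A_0\|\le\frac14$, and let $0<\rho_0\le\frac14$ be a constant. Suppose that for every $A$ with $\|A-A_0\|\le\rho_0$ the problem $\Pi(A)$ lies in $\mathcal P_n$. Suppose also that on each of these problems a given scaled $p$-solve method produces iterates $Z_0,\dots,Z_{K-1}\in\mathcal W(\gamma)$ with small $\theta_k$ and*

$$\sigma_s\big(L_2(Z^\star(A))|T_k\big)\gtrsim\theta_k. \tag{9}$$

*Then, for a constant $c_0>0$, one of these problems has the following property. Whenever $k<K$, $Z_{k+1}$ is feasible and $\theta_{k+1}\le c_0\min_{l\le k}\theta_l$, there is an index $1\le j\le m:=(k+1)p$ with*

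$$\theta_{k+1}\gtrsim\theta_0\prod_{i=1}^{j}\delta_{(i)},\qquad r_{k+1}\gtrsim\theta_0\prod_{i=1}^{j-1}\delta_{(i)}\prod_{i=j}^m\theta_{(i)}. \tag{10}$$

*Proof.* We may decrease $\rho_0$. Put $\rho_i:=2^{-i}\rho_0$. We construct maps $A_i$ and spaces $\mathcal V_i=\operatorname{span}\{d_1,\dots,d_i\}\subset\mathcal L_{A_i}$ such that the sets

$$\mathcal B_i:=\{A\mid\|A-A_i\|\le\rho_i,\ \mathcal V_i\subset\mathcal L_A\}$$

decrease, and the first $i$ solves return $d_1,\dots,d_i$ for every $A\in\mathcal B_i$.

*Construction.* For all $A\in\mathcal B_{i-1}$ the method chooses the same operator and right hand side in solve $i$. Let $d$ be the solution for $A_{i-1}$, and let $h:=\operatorname{dist}(d,\mathcal V_{i-1})$. If $h=0$, put $d_i:=d$ and $A_i:=A_{i-1}$.

Otherwise let $\bar Z_i:=Z^\star(A_{i-1})$, $\eta_1:=\delta_{(i)}$ and $\eta_2:=\theta_{(i)}$. For $l=1,2$ define

$$\mathcal U_l:=\operatorname{span}\{\Phi_l(Z,\nu)\mid Z\in Z_0+\mathcal V_{i-1}+\mathbb Rd,\ \nu\in\mathbb R\}.$$

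Here $\Phi_l$ is a polynomial of degree at most three in at most $Kp+1$ variables. Hence $\dim\mathcal U_l\le\binom{Kp+4}3<s$.

By (9) and Lemma 2.2(b), some unit vector of $T_{(i)}$ has an image under $L_l(\bar Z_i)$ that is orthogonal to $\mathcal U_l$ and has norm $\gtrsim\eta_l$. Let $N_l$ be this image, normalized. The two functionals $\langle N_l,L_l(\bar Z_i)\,\cdot\,\rangle$ on $T_{(i)}$ then have norms $\gtrsim\eta_l$. Choose signs so that their representing vectors form an angle of at most $\pi/2$, and let $t\in T_{(i)}$ be the unit bisector. Then

$$|\langle N_l,L_l(\bar Z_i)t\rangle|\ge c_1\eta_l,\qquad l=1,2, \tag{11}$$

with $c_1>0$ independent of $\rho_0$.

Put $d_i:=d+(\rho_{i-1}h/8)\,t$ and take $A_i$ from Lemma 3.1(a). Then $\|A_i-A_{i-1}\|\le\rho_{i-1}/2$, so $\mathcal B_i\subset\mathcal B_{i-1}$. Since $t\in T_{(i)}$, the direction $d_i$ is the unique solution of system $i$ for all $A\in\mathcal B_i$. The required problem is $\Pi(A_{Kp})$.

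*Two inequalities.* Let $k$ be as in the statement, and abbreviate the index $k+1$ by $+$. Put $h_i:=\operatorname{dist}(Z_+,Z_0+\mathcal V_i)$, so that $h_m=0$. For small $c_0$, (5) gives $h_0\asymp\theta_0$ and $h_0>\theta_+$. It also gives $h_{i-1}\le\|Z_+-Z_{(i)}\|\lesssim\theta_{(i)}$. We claim that

$$\delta_{(i)}h_{i-1}\lesssim h_i+\theta_+,\qquad\theta_{(i)}h_{i-1}\lesssim h_i+r_+,\qquad1\le i\le m. \tag{12}$$

Fix a small constant $\epsilon\le\frac12$. If $h_i\ge\epsilon h_{i-1}$, then (12) is clear. Otherwise $\mathcal V_i\neq\mathcal V_{i-1}$, and we use the notation of step $i$ of the construction.

Let $Z=Z_0+v+\xi d_i$, with $v\in\mathcal V_{i-1}$, be the point of $Z_0+\mathcal V_i$ nearest to $Z_+$. Its distance from $Z_0+\mathcal V_{i-1}$ is comparable both to $h_{i-1}$ and to $|\xi|h$. So $\omega:=\xi\rho_{i-1}h/8$ satisfies $|\omega|\asymp\rho_{i-1}h_{i-1}$.

Let $\nu$ be the minimizer in $r(Z_+)$. Since $Z-\omega t\in Z_0+\mathcal V_{i-1}+\mathbb Rd$, we have $\langle N_l,\Phi_l(Z-\omega t,\nu)\rangle=0$. The mean value theorem and (11) yield

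$$\|\Phi_l(Z,\nu)\|\ge|\omega|\Big(c_1\eta_l-C\big(\|Z-\bar Z_i\|+|\nu|+|\omega|\big)\Big).$$

Furthermore,

$$\|Z-\bar Z_i\|\le h_i+\|Z_+-Z^\star(A_{Kp})\|+\|Z^\star(A_{Kp})-\bar Z_i\|.$$

By (5) and Lemma 3.1(b), applied with the point $Z_{(i)}$, we obtain

$$\|Z-\bar Z_i\|+|\nu|+|\omega|\le C'(\epsilon+c_0+\rho_0)\theta_{(i)}.$$

The constants $C,C'$ do not depend on $\epsilon,c_0,\rho_0$, and $\theta_{(i)}\le\eta_l$. Taking $\epsilon,c_0,\rho_0$ small therefore gives $\|\Phi_l(Z,\nu)\|\gtrsim\eta_lh_{i-1}$. Since $\Phi_l(Z,\nu)=\Phi_l(Z_+,\nu)+O(h_i)$, this proves (12).

*Conclusion.* Let $j$ be the first index with $h_j\le\theta_+$. The first inequality of (12), for $i<j$, gives $h_{j-1}\gtrsim\theta_0\prod_{i<j}\delta_{(i)}$. For $i=j$ it gives $\theta_+\gtrsim\delta_{(j)}h_{j-1}$. Iterating the second inequality for $i=j,\dots,m$ gives $r_+\gtrsim h_{j-1}\prod_{i=j}^m\theta_{(i)}$. ∎

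In $\mathcal N_{-\infty}(\gamma)$, condition (9) always holds, by (1) and Lemma 2.2(a). For a single iteration it can be arranged in all of $\mathcal W(\gamma)$. Let $\hat Z:=(\operatorname{diag}(I_s,0),\operatorname{diag}(0,I_s))$.

**Lemma 3.3** *If $Z_0\in\mathcal W(\gamma)$ is near $\hat Z$, then all $\Pi(A)$ with $\|A\|\le\frac12$ lie in $\mathcal P_n$. For either scaled operator at $Z_0$ there is an $A_0$ with $\|A_0\|\le\frac14$ such that (9) holds for $k=0$ and all $A$ within a constant distance $\rho_0$ of $A_0$.*

*Proof.* The solution $Z':=Z^\star(0)$ has $\zeta(Z')=\zeta(Z_0)$. So $\Pi(0)\in\mathcal P_n$ and $\|w(Z'-Z_0)\|\asymp\theta_0$. The first assertion now follows from Lemma 3.1(b).

Use the basis and blocks of Lemma 2.1 at $Z_0$. Let $Z'':=(\Omega X'\Omega^T,\Omega Y'\Omega^T)$, where

$$\Omega:=\begin{bmatrix}\cos\varphi\,I&-\sin\varphi\,I\\ \sin\varphi\,I&\cos\varphi\,I\end{bmatrix},\qquad\varphi:=\epsilon\theta_0 .$$

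This pair is complementary, and $Z''-Z'=O(\varphi)$. For a small constant $\epsilon$, some map $A''$ of rank at most one and norm at most $\frac14$ therefore sends $w(Z''-Z_0)$ to $\zeta(Z''-Z_0)$. Thus $Z''=Z^\star(A'')$.

Since $X'=\operatorname{diag}(X_{11},0)+O(\theta_0)$,

$$(X''VX''-X'VX')_{11}=\varphi X_{11}(V_{12}+V_{21})X_{11}+O(\varphi\theta_0\|V\|).$$

Consider the $t\in T_0$ with $U_{11}=V_{22}=0$ and $V_{12}$ symmetric. They form a space of dimension $s(s+1)/2\ge2s-1$, on which $\|(L_2(Z'')-L_2(Z'))t\|\gtrsim\theta_0\|t\|$. Weyl's inequality $\sigma_{2s-1}(L-L')\le\sigma_s(L)+\sigma_s(L')$ shows that (9) holds for $A_0=0$ or for $A_0=A''$.

By Lemma 3.1(b), changing $A_0$ by $\rho_0$ changes $L_2$ by $O(\rho_0\theta_0)$. So (9) persists for small $\rho_0$. ∎

The last lemma concerns the exponent $a$ in $\delta\approx\theta^a$. It shows that too high an order uses up a fixed amount of this exponent in every iteration.

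**Lemma 3.4** *Let $b,\kappa\ge1$ satisfy $2\kappa>p+b$ and $(\kappa+1)(\kappa-b)>g_p$. Then there is an $\epsilon>0$ such that $a\in[0,1]$, $j\in\{1,\dots,p\}$ and*

$$\kappa\le b+ja,\qquad\kappa(1+a')\le b+(j-1)a+p+1-j \tag{13}$$

*imply $a'\le a-\epsilon$.*

*Proof.* We have $(\kappa-b)/j\le a\le1$ and

$$\kappa(a'-a)\le b+p+1-j-\kappa+(j-1-\kappa)a .$$

The right side is affine in $a$. Its values at the two endpoints are

$$\big(j(p+1-j)-(\kappa+1)(\kappa-b)\big)/j\qquad\text{and}\qquad b+p-2\kappa .$$

Both are negative, and there are finitely many $j$. ∎

**Theorem 3.1** *Let $n=2s$ with $s>\binom{p+4}3$, and consider a scaled $p$-solve method without memory.*

*(a) If it has order $\kappa$ on $\mathcal P_n$, then $\kappa\le\kappa_p$.*

*(b) If (4) is replaced by $\mu(Z_+)\le C_k\mu(Z)^\kappa$ in Definition 1.2, then $\kappa\le\sqrt{1+(p+1)^2/4}$. For odd $p$ this number is $\kappa_p$.*

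*(c) For every $k$ and every small $\mu>0$ there are a problem in $\mathcal P_n$ and a feasible $Z\in\mathcal N_{-\infty}(\gamma)$ with $\mu(Z)=\mu$ such that the result $Z_+$ of iteration $k$, if feasible, satisfies $\|Z_+-Z^\star\|\gtrsim\|Z-Z^\star\|$.*

*Proof.* For (a) and (b) we may assume $\kappa>1$. Fix $K$ and start at the central pair

$$Z_0:=(\operatorname{diag}(I_s,\mu_0I_s),\operatorname{diag}(\mu_0I_s,I_s))\in\mathcal D_0. \tag{14}$$

Given $Z_k\in\mathcal D_k$, apply Lemmas 3.3 and 3.2 to iteration $k$ alone, with $Z_k$ as starting point. Let $Z_{k+1}\in\mathcal D_{k+1}$ be the result on the problem so obtained. By the assumed order, (1) and (5), all of $Z_0,\dots,Z_K$ tend to $\hat Z$ as $\mu_0\downarrow0$. So the construction is possible for sufficiently small $\mu_0$.

In each step, either $\theta_{k+1}>c_0\theta_k$, or for some $j\in\{1,\dots,p\}$

$$\theta_{k+1}\gtrsim\theta_k\delta_k^j,\qquad\theta_{k+1}\delta_{k+1}\ge r_{k+1}\gtrsim\theta_k^{p+2-j}\delta_k^{j-1}.$$

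In particular $\theta_{k+1}\gtrsim\theta_k^{p+1}$. Along a suitable sequence $\mu_0\downarrow0$, the alternatives and the indices $j$ do not depend on $\mu_0$, and the limits

$$\tau_k:=\lim\frac{\log\theta_k}{\log\theta_0},\qquad\alpha_k:=\lim\frac{\log\delta_k}{\log\theta_0} \tag{15}$$

exist. They satisfy $\tau_0=1$, $0\le\alpha_k\le\tau_k$ and, with $j=j_k$,

$$\tau_{k+1}\le\tau_k+j\alpha_k,\qquad\tau_{k+1}+\alpha_{k+1}\le(p+2-j)\tau_k+(j-1)\alpha_k. \tag{16}$$

In the first alternative $\tau_{k+1}\le\tau_k$, and (16) holds with $j=1$.

(a) Here $\tau_{k+1}\ge\kappa\tau_k$. Hence $a=\alpha_k/\tau_k$ and $a'=\alpha_{k+1}/\tau_{k+1}$ satisfy (13) with $b=1$. If $\kappa>\kappa_p$, Lemma 3.4 applies, because $2\kappa_p>p+1$. The ratios $\alpha_k/\tau_k\in[0,1]$ then decrease by at least $\epsilon$ in each step. This is impossible for $K>1/\epsilon$.

(b) Here $\tau_k\ge\kappa^k/2$ by (1). On the cone $0\le\alpha\le\tau$, the form $\psi(\tau,\alpha):=\tau^2+(p+1)\tau\alpha-\alpha^2$ is nondecreasing in both variables and at least $\tau^2$. Put

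$$y(x):=(\tau_k+x\alpha_k,\ (p+1-x)\tau_k-\alpha_k).$$

Expansion shows that $\psi(y(x))=(1+x(p+1-x))\,\psi(\tau_k,\alpha_k)$.

Take the least $x\ge0$ with $y_1(x)\ge\tau_{k+1}$. Then $x\le j$, and $y_2(x)\ge\alpha_{k+1}$. For $x>0$ the latter follows from (16) and $\alpha_k\le\tau_k$; for $x=0$ it follows from $\alpha_{k+1}\le\tau_k$. If $y_2(x)>y_1(x)$, increase $x$ until the two are equal, which happens at some $x\le p$. Now $y(x)$ lies in the cone and dominates $(\tau_{k+1},\alpha_{k+1})$.

So $\psi$ grows by a factor of at most $1+(p+1)^2/4$ per step, and

$$\kappa^{2K}/4\le(p+1)\big(1+(p+1)^2/4\big)^K.$$

As $K$ is arbitrary, (b) follows.

(c) Take $X=\operatorname{diag}(I_s,\mu I_s)$ and $Y=\operatorname{diag}(\mu M,I_s)$ with $M=\operatorname{diag}(\gamma,2-\gamma,1,\dots,1)$. Then $r\asymp\theta\asymp\mu$, so $\delta\asymp1$. Lemmas 3.3 and 3.2 give a problem on which a feasible $Z_+$ has $\theta(Z_+)\gtrsim\theta(Z)$. Now use (5). ∎

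The proof of (a) changes the problem between iterations, as Definition 1.2 permits. The next theorem is proved on a single run and allows memory.

The function $f(\lambda):=(\lambda+1)(\lambda-p/(\lambda-1))$, $\lambda>1$, is strictly increasing where it is positive. Let $\lambda_p$ be the unique solution of $f(\lambda)=g_p$. Since

$$f\Big(\frac{p+2}2\Big)=\frac{p(p+2)}4-2,\qquad f\Big(\frac{p+3}2\Big)=\frac{(p+1)^2}4+\frac{p-1}2+\frac4{p+1},$$

we have $(p+2)/2<\lambda_p<(p+3)/2$. For example, $\lambda_1=\sqrt3$ and $\lambda_2=\sqrt5$.

**Theorem 3.2** *For every $\kappa>\lambda_p$ there are $K$ and $n_0$ with the following property. Let $n\ge n_0$ be even, let $C>0$, and consider any scaled $p$-solve method. Then there are problems in $\mathcal P_n$, with central starting points of arbitrarily small $\mu_0$, on which the conditions*

$$Z_{k+1}\in\mathcal N_{-\infty}(\gamma),\qquad\mu_{k+1}\le C\mu_k^\kappa$$

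*do not both hold for all $k<K$.*

*Proof.* We may assume $\kappa\le p+1$. Then $b:=p/(\kappa-1)\ge1$ satisfies the hypotheses of Lemma 3.4, and in particular $b<\kappa$. Take $K>1/\epsilon$ and $n_0>2\binom{Kp+4}3$.

Suppose the conditions hold on $\mathcal P_n$ for all central starting points with sufficiently small $\mu_0$. Start at (14). Lemma 3.2 applies with $A_0=0$, by (1), Lemma 2.2(a) and the first part of Lemma 3.3. Since $\kappa>1$, it gives (10) for every $k<K$ once $\mu_0$ is small enough.

Pass to the limits (15), and put $e_k:=1+p\sum_{l<k}\alpha_l$. From $\tau_{k+1}\ge\kappa\tau_k$ and $b+p=b\kappa$ we get $e_k\le b\tau_k$ by induction. The index in (10) must exceed $kp$, since otherwise $\tau_{k+1}\le e_k<\kappa\tau_k$. Writing it as $kp+j$, we obtain

$$\tau_{k+1}\le b\tau_k+j\alpha_k,\qquad\tau_{k+1}+\alpha_{k+1}\le b\tau_k+(j-1)\alpha_k+(p+1-j)\tau_k .$$

Thus consecutive ratios $\alpha_k/\tau_k\in[0,1]$ satisfy (13). This contradicts $K\epsilon>1$. ∎

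**Remark 3.1** These are worst-case bounds, with constants required to be uniform on $\mathcal P_n$. They leave open the optimal order on the subclass of semidefinite programs. They also do not cover methods that leave the feasible set from a feasible start, or that form the operator at a point other than the iterate.

## 4. A method of optimal order

The proof of Lemma 3.2 suggests how to reach $\kappa_p$. The first $j$ solves should correct the whole residual, as in the method of Shamanskii (1967). The remaining solves should correct only its diagonal blocks, so that the next operator is accurate.

Suppose that Assumption 1.1 holds. Put $\kappa:=\kappa_p$, $j:=\lceil(p+1)/2\rceil$ and $a:=(\kappa-1)/j$. Since $\kappa^2=1+j(p+1-j)$, we have $0<a<1$ and

$$1+ja=\kappa,\qquad p+2-j+(j-1)a=\kappa(1+a). \tag{17}$$

We use the set

$$\mathcal D:=\{Z\mid X,Y\succ0,\ \|XY-\mu I\|\le(1-\gamma)\mu,\ \|XYX-\mu X\|+\|YXY-\mu Y\|\le\mu^{1+a}\}.$$

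It lies in $\mathcal N_{-\infty}(\gamma)$ and contains all central pairs.

Let $Z\in\mathcal D$ be feasible and near $Z^\star$. Then $s$ is the number of positive eigenvalues of $X-Y$. We work in the basis of Lemma 2.1 for the chosen scaled operator $E_Z$. The target value is $\nu:=\Gamma\mu^\kappa$, where $\Gamma\ge1$ will be fixed below. We assume $\nu\le\mu$, so that the hidden constants do not depend on $\Gamma$. Define

$$F_1(\tilde Z):=(\tilde X\tilde Y)_{12},\qquad F_2(\tilde Z):=\big((\tilde X\tilde Y\tilde X-\nu\tilde X)_{11},\ (\tilde Y\tilde X\tilde Y-\nu\tilde Y)_{22}\big),$$

$$\Lambda_1(U,V):=X_{11}V_{12}+U_{12}Y_{22},\qquad\Lambda_2(U,V):=(X_{11}V_{11}X_{11},\ Y_{22}U_{22}Y_{22}).$$

Within distance $O(\mu)$ of $Z$, the derivative of $F=(F_1,F_2)$ is $\Lambda+O(\mu)$, where $\Lambda=(\Lambda_1,\Lambda_2)$. Solving for $V_{12},V_{11},U_{22}$ and setting $U_{11},U_{12},V_{22}$ to zero defines a bounded right inverse $\Lambda^-$ of $\Lambda$.

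The iteration step starts from $\tilde Z_0:=Z$. For $i=1,\dots,p$ put

$$f^{(i)}:=\begin{cases}(F_1(\tilde Z_{i-1}),F_2(\tilde Z_{i-1})),&i\le j,\\(0,F_2(\tilde Z_{i-1})),&i>j.\end{cases} \tag{18}$$

Solve (2) with $R=-E_Z(\Lambda^-f^{(i)})$ to obtain $d_i$, and set $\tilde Z_i:=\tilde Z_{i-1}+d_i$. The new iterate is $Z_+:=\tilde Z_p$.

We first estimate $F(Z_+)$. By (8) and its analogue for $YXY$, both $G_1$ and $G_2$ equal $\mu I+O(\mu^{1+a})$. Since $\theta\asymp\mu$, Lemma 2.1 gives

$$\Lambda_1t=O(\mu^a\|t\|),\qquad\Lambda_2t=O(\mu\|t\|)\qquad\text{for }t\in T.$$

Now $d_i=-\Lambda^-f^{(i)}+t_i$ with $t_i\in T$. Assumption 1.1(c) and the closeness of $Z^\circ$ to $Z^\star$ imply

$$\|d_i\|\lesssim\|L_1(Z^\circ)d_i\|\asymp\|\Lambda d_i\|\lesssim\|f^{(i)}\|+\mu^a\|d_i\|.$$

So $d_i$ and $t_i$ are $O(\|f^{(i)}\|)$. Starting from $F(Z)=O(\mu)$, we find inductively that $\tilde Z_i=Z+O(\mu)$ and

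$$F_1(\tilde Z_i)=F_1(\tilde Z_{i-1})-f^{(i)}_1+O(\mu^a\|f^{(i)}\|),\qquad F_2(\tilde Z_i)=O(\mu\|f^{(i)}\|).$$

Thus $F_1(\tilde Z_j)=O(\mu^{1+ja})$ and $F_2(\tilde Z_j)=O(\mu^{2+(j-1)a})$. Each further solve preserves the first bound and improves the second by a factor $\mu$. By (17),

$$F_1(Z_+)=O(\nu/\Gamma),\qquad F_2(Z_+)=O\big((\nu/\Gamma)^{1+a}\big). \tag{19}$$

It remains to show that $Z_+\in\mathcal D$. Decompose $X_+-Y_+$ into its positive and negative parts. Since $Z_+=Z^\circ+O(\mu)$, there is an orthonormal basis within $O(\mu)$ of the old one in which

$$X_+=\operatorname{diag}(X',0)+H,\qquad Y_+=\operatorname{diag}(0,Y')+H,\qquad X',Y'\asymp I,\quad H=O(\mu).$$

In this basis,

$$D:=X_+Y_+-\nu I=\begin{bmatrix}X'H_{11}-\nu I&X'H_{12}+H_{12}Y'\\0&H_{22}Y'-\nu I\end{bmatrix}+H^2 .$$

Hence $\|H\|\lesssim\|D\|+\nu$. With $e:=(\|D\|+\nu)^2$ we get $D_{21}=O(e)$ and

$$\begin{aligned}X_+Y_+X_+-\nu X_+&=DX_+=\operatorname{diag}(D_{11}X',0)+O(e),\\ Y_+X_+Y_+-\nu Y_+&=Y_+D=\operatorname{diag}(0,Y'D_{22})+O(e).\end{aligned}$$

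The change of basis alters each block of a matrix by $O(\mu)$ times the norm of that matrix. Therefore

$$\|D_{11}\|+\|D_{22}\|\lesssim\|F_2(Z_+)\|+e,\qquad\|D_{12}\|\lesssim\|F_1(Z_+)\|+\mu\|D\| .$$

Since $D=O(\mu)$, the terms $\mu\|D\|$ and $\|D\|^2$ can be absorbed, and (19) gives $\|D\|\lesssim\nu/\Gamma+\nu^2$. Then $e=O(\nu^2)$. Using $\mu_+-\nu=\operatorname{tr}D/n$, we obtain

$$|\mu_+-\nu|+\|DX_+\|+\|Y_+D\|\lesssim(\nu/\Gamma)^{1+a}+\nu^2 .$$

Choose first $\Gamma$ large and then $\mu$ small. Because $a<1$, it follows that $\nu/2\le\mu_+\le2\nu$ and that both norm conditions of $\mathcal D$ hold at $Z_+$. In particular,

$$(X_++Y_+)^2-(X_+-Y_+)^2=2(X_+Y_++Y_+X_+)\succ0 .$$

Since $X_++Y_+\succ0$, monotonicity of the square root gives $X_++Y_+\succ|X_+-Y_+|$. Hence $X_+,Y_+\succ0$, and $Z_+\in\mathcal D$.

By (1) and (5), $\|Z_+-Z^\star\|\asymp\mu_+$, so the step can be repeated. All constants are uniform on the compact class $\mathcal P_n$. Together with Theorem 3.1(a), this proves:

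**Theorem 4.1** *Let Assumption 1.1 hold and let $\Gamma$ be sufficiently large. From any feasible $Z_0\in\mathcal D$ close enough to $Z^\star$, the method (18), with either scaled operator, generates feasible iterates in $\mathcal D$ that converge to $Z^\star$ and satisfy*

$$\mu_{k+1}\le2\Gamma\mu_k^{\kappa_p},\qquad\|Z_k-Z^\star\|\asymp\mu_k .$$

*One value of $\Gamma$ serves for all of $\mathcal P_n$. Consequently, for even $n>2\binom{p+4}3$, the largest order on $\mathcal P_n$ of a scaled $p$-solve method without memory is exactly*

$$\kappa_p=\sqrt{1+\lfloor(p+1)^2/4\rfloor}.$$

**Remark 4.1** The loss is due to the operator. For AHO one has $\Lambda t=O(\mu\|t\|)$ on the kernel at every $Z\in\mathcal N_{-\infty}(\gamma)$ near $Z^\star$. Take $j=p$ and $\nu=\Gamma\mu^{p+1}$, and drop the second norm condition from $\mathcal D$. The argument above then gives order $p+1$ in the sense of Definition 1.2, in agreement with Preiß and Stoer (2003).
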